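# A Square-Root Law for Safety-Aware Task Composition in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows $n$ hazards and goals can be given any of $2^n$ reach-avoid tasks at deployment. Existing guarantees for composing such tasks from pretrained value functions assume deterministic dynamics, and even then may require exponentially many combinations to be trained. We determine how many value functions are needed in arbitrary stochastic Markov decision processes. If an execution emits at most $k$ labels, we show that: i) training on conjunctions of $O(\sqrt{kC/\varepsilon})$ constraints suffices to satisfy, with probability $1-\varepsilon$, every conjunction that some policy with $\chi^2$-coverage $C$ relative to a base policy satisfies almost surely; ii) when risk is unavoidable, conjunctions of $\sqrt k\,e^{O(\kappa/\varepsilon)}$ constraints suffice to come within $\varepsilon$ of every policy at KL divergence $\kappa\ge1$ from the base policy; and iii) for large $n$, both library sizes are optimal up to the constants in their exponents, among all value functions and all composition rules. The bounds do not depend on the horizon or on the state and action spaces, which may be continuous. With no bound on the labels, and for fixed $\kappa$ and small fixed $\varepsilon$, the answer is $2^{\widetilde\Theta(\sqrt n)}$.

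## 1 Introduction

Task composition aims to train a library of value functions once and answer new specifications by combining their outputs. For reachability in deterministic environments, the Boolean task algebra achieves this with minima and maxima [2].

Avoidance is harder. Leahy, Mann, and Serlin [1] added safety semantics to the algebra and found that conjunctions of avoidance constraints can *chatter*, or loop forever. A route that avoids two hazards need not be optimal for avoiding either one, so neither value function records it. Their remedies are to train the required conjunctions in advance or to store additional value functions, up to one for each subset of regions. Their guarantees also require deterministic transitions.

This leaves open how many constraints must be trained together before all other conjunctions follow. We answer this question for general stochastic environments. The answer depends on how far safe behavior lies from the base policy used in training, and grows only as the square root of the number of labels on a path.

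**Contributions:** (1) We introduce *moment critics*, which are obtained by policy evaluation and compose exactly from small conjunctions. A memoryless greedy rule built from them always provides an upper bound on its own risk, and this bound is small under coverage (Theorem 1). A variant tolerates inexact critics (Theorem 2). (2) We extend composition to tasks with unavoidable risk (Theorem 3). (3) We prove matching lower bounds, even for libraries designed with full knowledge of the environment (Theorems 4 and 5).

| Policies we compete with | Labels per execution | Worst-case library size |
|---|---|---|
| zero risk, coverage $\le C$ | $\le k$ | $n^{\Theta(\sqrt{kC/\varepsilon})}$ |
| any risk, KL $\le\kappa$ | $\le k$ | $n^{\sqrt k\,\exp\Theta(\kappa/\varepsilon)}$ |
| any risk, KL $\le\kappa$, with $\kappa,\varepsilon$ fixed | unrestricted | $2^{\widetilde\Theta(\sqrt n)}$ |

*Table 1: Summary of results. Section 5 gives the parameter ranges of the lower bounds.*

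**Related work:** The closest work is [1], whose policies have since been used for temporal logic planning [5]. Approximate guarantees for the Boolean task algebra under stochastic dynamics appear in [3]. Terrés-Caballero and van Hoof [4] show that every goal set can then have a different optimal action. This obstructs exact selection among a few policies, but leaves approximation and general composition rules open. Value decompositions for temporal logic [6] reduce a given formula to simpler control problems, without bounding the size of a library shared by all tasks.

Under entropy regularization, disjunction is exact in linearly solvable problems [7], while conjunction is approximate or needs a learned correction [8, 9]. The lowest level of our construction is successor-feature policy improvement [10]. Ollivier [11] shows that successor features of a reference policy solve regularized control to first order in the inverse temperature. Section 4 continues this expansion to all orders and to any positive temperature. Taylor expansions in the policy appear in [12], and rank requirements for forward-backward representations in [13].

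Several ideas come from other fields. Square-root degree bounds go back to approximate inclusion-exclusion [14]. Our quadratic objective is an electrical energy, as in the analysis of AND-OR trees and their games in [15], and we bound it with the classical conjugate-gradient polynomial [16]. Moment bounds and half-plane analyticity are standard for composite materials [17], and we use the conformal truncation method of [18]. The lower bound builds on approximate degree [19], dual block composition [20], pattern matrices [21], and approximate rank [22]. It includes a rescaling step in the spirit of [23].

## 2 Problem formulation

### 2.1 Labeled Markov decision processes

A labeled Markov decision process (MDP) has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\tau$, and a labeling $L:\mathcal S\to2^{[n]}$. Entering $s$ emits the symbols in $L(s)$. Every execution reaches a terminal state within $H$ steps, where $H$ is finite but arbitrary. A clock may be part of the state.

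**Assumption 1.** Every execution, from any state, emits at most $k$ symbols, counted with multiplicity.

We fix a Markov *base policy* $\pi_0$, such as an exploration policy or a pretrained stochastic controller. Other policies may be randomized and history dependent. For a given start state, let $w_\pi$ be the density of the law of the execution under $\pi$ with respect to its law under $\pi_0$. The *coverage* and *divergence* of $\pi$ are
$$\mathrm{Cov}(\pi)=\mathbb E_{\pi_0}[w_\pi^2]=\mathbb E_\pi[w_\pi],\qquad \mathrm{KL}(\pi)=\mathbb E_\pi[\ln w_\pi].$$
Both are infinite if the density does not exist.

### 2.2 Safety properties

**Definition 1 (Task and risk).** A *task* is a set $B\subseteq[n]$ of forbidden symbols. The *risk* of a policy is the probability that it emits a symbol of $B$.

This includes the specifications of [1]. Let $\mathcal G$ be the set of labeled regions, and allow at most $k_0$ region entries. Record the previous region and the number of entries in the state. Emit $\mathsf{enter}(g)$ on entering $g$. On stopping in $g$ after $j$ entries, emit $\mathsf{stop}(g)$ and $\mathsf{count}(j)$. Any other ending, including a timeout or too many entries, emits $\mathsf{fail}$. Then $n=2|\mathcal G|+k_0+2$ and $k=k_0+2$.

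For a Boolean goal formula $\phi$, a bad formula $\psi$, and a budget $j_0$, put
$$B=\{\mathsf{fail}\}\cup\{\mathsf{enter}(g):g\models\psi\}\cup\{\mathsf{stop}(g):g\not\models\phi\}\cup\{\mathsf{count}(j):j>j_0\}.$$
An execution avoids $B$ exactly when it is a safety path with at most $j_0$ entries. The least feasible budget gives the prioritized safety paths of [1]. Chattering causes a timeout, so it counts toward the risk.

### 2.3 Problem definition

**Definition 2 (Critic).** A *critic* is a function $Q(s,a)=\mathbb E_{s'\sim\tau(s,a)}f(s')$, where $f$ is bounded and measurable. A *library* is a finite list of critics.

For rewards that depend on the state entered, this covers optimal and soft Q-functions, Q-functions of arbitrary Markov policies, and coordinates of successor features.

**Definition 3 (Composition rule).** A *composition rule* is given $B$. At each visited state $s$, it sees $L(s)$, $\pi_0(\cdot\mid s)$, and $Q(s,\cdot)$ for every critic in the library. It chooses an action from this information, possibly using memory and randomness.

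We seek one library and one rule that work for every task and every start state. Throughout, $0<\varepsilon<1$ and $C,\kappa\ge1$.

**Problem 1.** Achieve risk at most $\varepsilon$ whenever some policy with $\mathrm{Cov}(\pi)\le C$ has risk zero.

**Problem 2.** Achieve risk at most $\varepsilon+\inf\{\mathrm{risk}(\pi):\mathrm{KL}(\pi)\le\kappa\}$.

## 3 Moment-enforced safety

### 3.1 Moment critics

For a task $B$, assign the penalty $c(s')=|L(s')\cap B|$ to entering $s'$. We define functions $M_0,M_1,\dots$ on states and state-action pairs, writing $M_j^B$ when the task matters. They vanish at terminal states. At a pair,
$$M_0(s,a)=\mathbb E_{s'}[c(s')+M_0(s')],\qquad M_j(s,a)=\mathbb E_{s'}\sum_{i=1}^j\binom{j-1}{i-1}c(s')^{j-i}M_i(s')\quad(j\ge1).\tag{1}$$
At a nonterminal state, they are given by an identity of formal power series:
$$\Big(1-\sum_{j\ge0}M_j(s)z^{j+1}\Big)^{-1}=\mathbb E_{a\sim\pi_0}\Big(1-\sum_{j\ge0}M_j(s,a)z^{j+1}\Big)^{-1}.\tag{2}$$
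For example, $M_0(s)=\mathbb E_aM_0(s,a)$ and $M_1(s)=\mathbb E_aM_1(s,a)+\mathrm{Var}_a\,M_0(s,a)$.

Each $M_j(s,a)$ is a critic. It solves a policy evaluation problem for $\pi_0$ whose rewards are determined by $c$ and the lower moments.

**Definition 4 (Library of order $d$).** This library contains $M_j^J(s,a)$ for all $j<d$ and all tasks $J$ with $|J|\le d$. Its size is at most $d(n+1)^d$.

### 3.2 Composition rule

Let $d=2m+1$. If $|B|\le d$, the moments of $B$ are already stored. Otherwise compute
$$M_j^B=\sum_{J\subseteq B,\ |J|\le d}(-1)^{d-|J|}\binom{|B|-|J|-1}{d-|J|}\,M_j^J\qquad(j<d).\tag{3}$$
For a state or pair $\xi$, solve the convex quadratic problem
$$U_m(\xi)=\min\Big\{\sum_{i,j=0}^m y_iy_j\,M^B_{i+j}(\xi):\ y\in\mathbb R^{m+1},\ y_0=1\Big\}.\tag{4}$$
With finitely many actions, choose an action minimizing $U_m(s,a)$. With general actions, obtain $U_m(s)$ from (2) and (4), and sample from $\pi_0(\cdot\mid s)$ conditioned on $U_m(s,a)\le U_m(s)$.

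The value $U_0=M_0$ is the expected penalty of the base policy. The next value is $U_1=M_0-M_1^2/M_2$ when $M_2>0$. The subtracted term accounts for penalties that later decisions can avoid.

### 3.3 Theoretical analysis

All proofs are in the Supplementary Material.

**Theorem 1.** *Let Assumption 1 hold and let $d=2m+1$. For every task $B$ and start state $s$:*

1. *Equation (3) is exact: it returns the critics that training on $B$ would produce.*
2. *The composed policy is well defined. Its expected number of forbidden symbols, and hence its risk, is at most $U_m(s)$.*
3. *Let $D$ be the number of forbidden symbols emitted. Every policy $\pi$ of finite coverage satisfies*
$$\sqrt{U_m(s)}\le\sqrt{\mathbb E_{\pi_0}[w_\pi^2D]}+\frac{\sqrt{k(\mathrm{Cov}(\pi)-1)}}{d}.$$

*In particular, a library of order at most $\sqrt{kC/\varepsilon}+2$ solves Problem 1.*

Part 2 makes no coverage assumption, so the agent can check a valid risk bound before it moves. In Section 2.2, it can select the least budget for which $U_m(s)\le\varepsilon$. With probability at least $1-\varepsilon$, it then follows a safety path within every budget that a policy of coverage $C$ can meet almost surely.

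Like the theorems of [1], Theorem 1 assumes exact critics. At a logarithmic cost in the order, accuracy inverse polynomial in the bound on the library size is enough.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal A$ be finite. For some $d=O(\sqrt{kC/\varepsilon}\,\log(2kCH/\varepsilon))$, Problem 1 is solved by acting greedily on a linear combination of the critics of order $d$. The coefficients do not depend on the MDP, and each critic may have uniform error $(2n)^{-K_0d}$, where $K_0$ is an absolute constant.*

## 4 Extension to unavoidable risk

When every policy has positive risk, the factor $w_\pi^2$ in Theorem 1 overstates that risk. We therefore switch to soft value functions.

Let $t$ be the number of distinct forbidden symbols in an execution. Charge the terminal cost $G=p(t)$, where $p$ is a polynomial of degree $O(\sqrt{k/\varepsilon})$ that approximates $\mathbf 1[t\ge1]$. Set $V_z=zG$ on complete histories. On other histories $h$, set
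$$Q_z(h,a)=\mathbb E_{s'}V_z(h,a,s'),\qquad V_z(h)=-\log\mathbb E_{a\sim\pi_0}e^{-Q_z(h,a)}.\tag{5}$$
The library stores the first Taylor coefficients of $Q_z(s,a)$ at $z=0$, for small tasks. They compose by (3). The agent uses them to reconstruct the soft-optimal policy at a large real value of $z$.

**Theorem 3.** *Suppose every execution emits at most $k$ distinct symbols. For some $d\le\sqrt k\,e^{O(\kappa/\varepsilon)}$, Problem 2 is solved by at most $d(n+1)^d$ critics, each belonging to a task with at most $d$ symbols. The rule keeps at most $d$ real numbers in memory.*

The hypothesis always holds with $k=n$.

## 5 Optimality of the library size

**Theorem 4.** *Let $k\ge1$ and $\varepsilon\le1/256$. In each case below there is an MDP satisfying Assumption 1, with horizon $k+1$, finitely many actions, and a uniform base policy, for which the bound holds for every library of $N$ critics and every composition rule.*

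1. *If $C\ge4$ and $n\ge k^{10}(C/\varepsilon)^4$, solving Problem 1 requires*
$$N+1\ge\tfrac1{48}\,n^{\sqrt{kC/\varepsilon}/768}.$$
2. *If $n\ge k^{10}e^{\kappa/\varepsilon}$, solving Problem 2 requires*
$$N+1\ge\tfrac1{48}\,n^{\sqrt k\,\exp(\kappa/(256\varepsilon))/68}.$$

The MDP is fixed before the library is chosen, and each execution contains only one random transition. Thus no choice of training rewards, and no nonlinear rule, can improve the exponents in Theorems 1 and 3 beyond their constants.

**Theorem 5.** *Fix $\kappa\ge1$ and $\varepsilon\le1/3$. In every labeled MDP, $2^{O(\sqrt n\log n)}$ critics suffice for Problem 2. Some labeled MDP requires $2^{\Omega(\sqrt n)}$.*

## 6 Limitations

Coverage can be exponential in the horizon when the base policy is poor, and our libraries are then no smaller than exhaustive training. Theorem 4 shows that this dependence is unavoidable in the worst case. We count critics and do not bound the samples needed to learn them. Composition may read the entire library, and continuous actions require integration over $\pi_0$. Path length is controlled only through the horizon. We report no experiments.

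The lower bounds concern Definition 3, and do not apply to agents that plan with a model or simulator at deployment. In the hard MDPs a symbol labels many separate states. These MDPs have a continuum of start states, although two suffice to defeat any given library.

## 7 Conclusion and future work

Safety constraints compose under stochastic dynamics and continuous actions. For fixed $k$, coverage, and accuracy, polynomially many critics handle all $2^n$ tasks at any horizon, and the optimal exponent is $\Theta(\sqrt{kC/\varepsilon})$. Because the risk bound $U_m$ is valid at every level, a library can be enlarged until it certifies the tasks of interest. It remains to identify natural environments in which a low level suffices despite poor coverage.

## A Supplementary Material

### A.1 Two facts about polynomials

**Lemma 1.** *For each $m\ge0$ there is a polynomial $q_m$ of degree $m$ with $q_m(0)=1$ such that, on $[0,k]$,*
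$$|q_m(t)|\le1,\qquad t\,q_m(t)^2\le k/(2m+1)^2.$$

*Proof.* Define $q_m(k\sin^2\theta)=\sin((2m+1)\theta)/((2m+1)\sin\theta)$. The right side is a polynomial of degree $m$ in $\sin^2\theta$. The bounds follow from $|\sin j\theta|\le\min\{1,j|\sin\theta|\}$. ∎

**Lemma 2.** *Let $f(B)$ be a polynomial of degree at most $d$ in the indicator vector of $B$. For $|B|>d$, formula (3) holds with $f$ in place of $M_j$. The absolute values of its coefficients sum to at most $(2n+1)^d$.*

*Proof.* Make $f$ multilinear. Möbius inversion gives
$$f(B)=\sum_{I\subseteq B,\ |I|\le d}\ \sum_{J\subseteq I}(-1)^{|I|-|J|}f(J).$$
This sum has at most $(2n+1)^d$ terms. Collect the terms for each $J$ using $\sum_{i=0}^r(-1)^i\binom bi=(-1)^r\binom{b-1}r$. ∎

### A.2 Proof of Theorem 1

**An operator description.** A *node* $\xi$ is a state or a state-action pair. The children of $s$ are the pairs $(s,a)$, and the children of $(s,a)$ are the next states. Let $\mathbb E_\xi$ denote expectation over the rest of the execution under $\pi_0$, and work in the corresponding $L^2$ space.

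Let $D\in[0,k]$ be the total penalty incurred after $\xi$. We also write $D$ for multiplication by this function. Define
$$\Pi f=\sum_t\big(\mathbb E_\xi[f\mid h_t,a_t]-\mathbb E_\xi[f\mid h_t]\big).$$
The sum runs over actions not yet chosen, $h_t$ is the history before $a_t$, and terms after termination are zero. The summands are mutually orthogonal projections. Hence $\Pi$ is an orthogonal projection with $\Pi1=0$.

All policies share the kernel $\tau$. The conditional expectations of a density $w_\pi$ therefore change only when an action is revealed. For a policy of finite coverage, this gives
$$w_\pi-1\in\operatorname{ran}\Pi.\tag{6}$$

Put $v_j=(\Pi D)^j1$. Then $\mathbb E_\xi v_j=0$ for $j\ge1$. Primes will denote objects at a child $\xi'$, and $f|$ the restriction of $f$ to executions through $\xi'$. We have
$$(\Pi f)|=\gamma+\Pi'(f|),\qquad D|=c+D'.\tag{7}$$
If $\xi$ is a state, then $\gamma=\mathbb E_{\xi'}[f|]-\mathbb E_\xi f$ and $c=0$. If $\xi$ is a pair, then $\gamma=0$ and $c=c(s')$.

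**Lemma 3.** *$M_j(\xi)=\mathbb E_\xi[Dv_j]$. Moreover, $M_{i+j}(\xi)=\mathbb E_\xi[Dv_iv_j]$.*

*Proof.* The quantities $\mathbb E_\xi[Dv_j]$ vanish at terminal states. We check that they satisfy (1) and (2).

At a pair, (7) gives $v_1|=v_1'$ and $v_{j+1}|=(c+\Pi'D')(v_j|)$ for $j\ge1$. Thus
$$v_j|=\sum_{i=1}^j\binom{j-1}{i-1}c^{j-i}v_i'.$$
Multiplying by $c+D'$ and taking expectations gives (1) for $j\ge1$. The case $j=0$ is immediate.

At a state, use the formal series $W_\xi=\sum_jz^jv_j$ and $F_\xi=1-z\,\mathbb E_\xi[DW_\xi]$. The series $W_\xi$ is the unique solution of $W=1+z\Pi DW$. By (7), the restriction of $W_s$ to $(s,a)$ solves $W=\beta_a+z\Pi'D'W$ for a scalar series $\beta_a$. It therefore equals $\beta_aW_{s,a}$. The formula for $\gamma$ now gives
$$\beta_a=1+\beta_a(1-F_{s,a})-(1-F_s),$$
so $\beta_a=F_s/F_{s,a}$. Since $\mathbb E_a\beta_a=\mathbb E_sW_s=1$, we obtain (2).

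Finally, $D$ and $\Pi$ are self-adjoint, so $\langle Dv_i,v_j\rangle=\langle D(\Pi D)^{i+j}1,1\rangle$. ∎

**Part 1.** The function $D$ is linear in the indicator vector of $B$, and $\Pi$ does not depend on $B$. By Lemma 3, $M_j^B(\xi)$ has degree at most $j+1\le d$. Lemma 2 applies.

**Part 2.** Let $\mathcal K(\xi)=\operatorname{span}\{v_0,\dots,v_m\}$. Lemma 3 gives
$$U_m(\xi)=\min\{\mathbb E_\xi[Dw^2]:w\in\mathcal K(\xi),\ \mathbb E_\xi w=1\}.$$
The minimum exists because a nonnegative quadratic attains its infimum on a finite-dimensional affine space. It is measurable in $\xi$, since rational $y$ give the same infimum in (4). By scaling,
$$\mathbb E_\xi[Dw^2]\ge(\mathbb E_\xi w)^2\,U_m(\xi)\qquad\text{for all }w\in\mathcal K(\xi).\tag{8}$$

The key observation is that *restriction maps $\mathcal K(\xi)$ into $\mathcal K(\xi')$*. Indeed, (7) gives
$$v_{j+1}|=\gamma+c\,\Pi'(v_j|)+\Pi'D'(v_j|).$$
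The projection $\Pi'$ annihilates $v_0'$ and fixes every other $v_i'$. Induction shows that $v_j|\in\operatorname{span}\{v_0',\dots,v_j'\}$.

Let $w$ be a minimizer at a pair $(s,a)$. Since $w-1\in\operatorname{ran}\Pi$, each restriction of $w$ has mean $1$ by (7), and so has second moment at least $1$. Applying (8) at the next state yields
$$U_m(s,a)\ge\mathbb E_{s'\sim\tau(s,a)}[c(s')+U_m(s')].\tag{9}$$

Next let $w$ be a minimizer at a nonterminal state $s$, and let $\bar w_a$ be the mean of its restriction to $(s,a)$. Then $\mathbb E_a\bar w_a=1$, so $\mathbb E_a\bar w_a^2\ge1$. By (8),
$$U_m(s)\ge\mathbb E_a[\bar w_a^2\,U_m(s,a)].\tag{10}$$
If $U_m(s,a)>U_m(s)$ held for almost every $a$, the right side would exceed $U_m(s)$. Hence $\{a:U_m(s,a)\le U_m(s)\}$ has positive $\pi_0$-measure, and both versions of the rule choose from it.

Sum (9) along the composed policy and use $U_m=0$ at terminal states. The expected total penalty is at most $U_m(s)$.

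**Part 3.** Let $\Lambda=D^{1/2}\Pi$. The spectrum of $\Lambda\Lambda^*$ lies in $[0,k]$, and $D^{1/2}v_j=(\Lambda\Lambda^*)^jD^{1/2}1$. The function $w=q_m(\Pi D)1$ belongs to $\mathcal K(s)$ and has mean $1$. By (6),
$$D^{1/2}w=q_m(\Lambda\Lambda^*)D^{1/2}1=q_m(\Lambda\Lambda^*)D^{1/2}w_\pi+q_m(\Lambda\Lambda^*)\Lambda(1-w_\pi).$$
Lemma 1 gives $\|q_m(\Lambda\Lambda^*)\|\le1$ and $\|q_m(\Lambda\Lambda^*)\Lambda\|\le\sqrt k/d$. Also $\|1-w_\pi\|^2=\mathrm{Cov}(\pi)-1$. The triangle inequality proves part 3.

If $\pi$ has risk zero, then $Dw_\pi=0$ almost surely. Taking $d$ to be the least odd integer with $d\ge\sqrt{kC/\varepsilon}$ gives $U_m(s)\le\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let $\lambda=2C/\varepsilon$ and define
$$\widetilde U(\xi)=\min_{w\in1+\operatorname{ran}\Pi}\mathbb E_\xi[(D+\lambda^{-1})w^2]-\lambda^{-1}.$$
By (7), the space $\operatorname{span}\{1\}+\operatorname{ran}\Pi$ is also preserved by restriction, for almost every child. The arguments for (9) and (10), applied to $\widetilde U+\lambda^{-1}$, give
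$$\widetilde U(s,a)\ge\mathbb E[c(s')+\widetilde U(s')],\qquad \widetilde U(s)\ge\min_a\widetilde U(s,a).$$
The function $\widetilde U$ vanishes at terminal states. A zero-risk policy of coverage at most $C$ gives $\widetilde U(s)\le(C-1)/\lambda\le\varepsilon/2$. Acting greedily on a uniform $\varepsilon/(4H)$-approximation of $\widetilde U$ loses at most $\varepsilon/(2H)$ per step, and so has risk at most $\varepsilon$. We now construct such an approximation.

Let $Z=\Pi D\Pi$. Completing the square gives
$$\widetilde U=M_0-\langle v_1,(Z+\lambda^{-1})^{-1}v_1\rangle,$$
while $M_{j+1}=\langle v_1,Z^jv_1\rangle$ and $\|v_1\|\le k$. With $T_r$ the Chebyshev polynomial, define
$$g(t)=\frac1{t+\lambda^{-1}}\Big(1-\frac{T_r(1-2t/k)}{T_r(1+2/(k\lambda))}\Big)=\sum_{j<r}g_jt^j.$$
For $0<x\le1$ we have $T_r(1+2x)\ge\frac12(1+2\sqrt x)^r\ge\frac12e^{r\sqrt x}$. Consequently,
$$\Big|\widetilde U-M_0+\sum_{j<r}g_jM_{j+1}\Big|\le2\lambda k^2e^{-r/\sqrt{k\lambda}}.$$
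This is at most $\varepsilon/(8H)$ for $r=\lceil\sqrt{k\lambda}\,\ln(16\lambda k^2H/\varepsilon)\rceil$. Take $d=r+1$ and substitute (3), which is valid for either parity of $d$.

Since $|g|\le2\lambda$ on $[0,1]$, expansion in shifted Chebyshev polynomials gives $\sum_j|g_j|\le\lambda e^{O(r)}$. Both $\lambda$ and $8H/\varepsilon$ are at most $e^r$. By Lemma 2, critic errors of $(2n)^{-K_0d}$ add at most $\varepsilon/(8H)$ when $K_0$ is a sufficiently large constant. ∎

### A.4 Proof of Theorem 3

Put $\eta=\varepsilon/4$ and $\beta=2\kappa/\varepsilon$. Let $r$ be least with $2r+1\ge\sqrt{k/\eta}$, and take $p=1-q_r^2$. Then $\deg p=2r\le3\sqrt{k/\varepsilon}$. By Lemma 1,
$$0\le G\le1,\qquad\mathbf 1[t\ge1]-\eta\le G\le\mathbf 1[t\ge1].\tag{11}$$
For a history $h$, let $w_z(h)$ be the product of $e^{V_z(h_i)-Q_z(h_i,a_i)}$ over its decisions. Without an argument, $w_z$ refers to the complete history.

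**The real policy.** Each factor has mean $1$ over its action, so $w_\beta$ is the density of a policy $\pi_\beta$. For any policy $\pi$, telescoping gives
$$\mathbb E_\pi\ln w_\beta=V_\beta(s)-\beta\,\mathbb E_\pi G.$$
The left side is at most $\mathrm{KL}(\pi)$ by Gibbs' inequality, and is nonnegative when $\pi=\pi_\beta$. Therefore
$$\mathbb E_{\pi_\beta}G\le\mathbb E_\pi G+\mathrm{KL}(\pi)/\beta.\tag{12}$$

**Lemma 4.** *The functions in (5) are holomorphic on the strip $|\operatorname{Im}z|<\pi/3$. On this strip, $\mathbb E_{\pi_0}|w_z|\le2$.*

*Proof.* Backward induction gives $|\operatorname{Im}V_z|,|\operatorname{Im}Q_z|\le|\operatorname{Im}z|$. Averaging over next states preserves this bound. Averaging $e^{-Q_z}$ over actions preserves the convex sector $|\arg|\le|\operatorname{Im}z|$, on which the principal logarithm is defined. A uniform bound on the absolute real parts grows by at most $\ln2$ per step. All integrands are thus locally bounded in $z$, uniformly in the history, and holomorphy follows.

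We claim that $|w_z(h)|\cos\operatorname{Im}V_z(h)$ is a supermartingale under $\pi_0$. At an action,
$$\mathbb E_a\big[|e^{V_z-Q_z}|\cos\operatorname{Im}Q_z\big]=e^{\operatorname{Re}V_z}\operatorname{Re}\mathbb E_ae^{-Q_z}=\cos\operatorname{Im}V_z.$$
At a transition, $w_z$ is unchanged, and concavity of the cosine gives $\mathbb E_{s'}\cos\operatorname{Im}V_z\le\cos\operatorname{Im}Q_z$. The initial value is at most $1$, and the final cosine is at least $1/2$. ∎

**Truncation.** The map $z(u)=\frac23\log\frac{1+u}{1-u}$ sends the unit disk onto the strip. Let $\rho\in(0,1)$ satisfy $z(\rho)=\beta$. Then $1-\rho\ge e^{-3\beta/2}$.

Let $\hat w(h)$ be the degree-$m$ Taylor polynomial of $u\mapsto w_{z(u)}(h)$, evaluated at $\rho$. By Lemma 4 and Cauchy's formula, each Taylor coefficient on complete histories has $L^1$ norm at most $2$. Hence
$$\mathbb E_{\pi_0}|\hat w-w_\beta|\le\frac{2\rho^{m+1}}{1-\rho}\le\eta\quad\text{for}\quad m=\big\lceil e^{3\kappa/\varepsilon}\big(3\kappa/\varepsilon+\ln(8/\varepsilon)\big)\big\rceil.$$

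The function $\hat w$ is real, starts at $1$, and does not change at transitions. Truncation is linear, so $\mathbb E_a\hat w(h,a)=\hat w(h)$. Define
$$\hat\pi(da\mid h)\propto|\hat w(h,a)|\,\pi_0(da\mid s),$$
where $s$ is the last state of $h$. The normalizer is at least $|\hat w(h)|$. By induction, $\hat\pi$ is almost surely well defined and its density is at most $|\hat w|$. Using (11) and (12), for every $\pi$ with $\mathrm{KL}(\pi)\le\kappa$,
$$\mathrm{risk}(\hat\pi)\le\eta+\mathbb E_{\pi_0}[|\hat w|G]\le2\eta+\mathbb E_{\pi_\beta}G\le\mathrm{risk}(\pi)+\varepsilon.$$

**Implementation.** Until the first violation, $Q_z(h,a)$ equals $Q_z(s,a)$ for an execution started at the current state $s$. Behavior after a violation does not affect the risk.

The coefficient of $z^j$ in $Q_z(s,a)$ is a critic, and it vanishes for $j=0$. It has degree at most $2rj$ in the indicator vector of $B$. Indeed, this degree bound holds for $zG$ and is preserved by averages, products, and formal exponentials and logarithms.

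Store the coefficients with $1\le j\le m$ for all tasks of size at most $d=2rm$. Lemma 2 recovers them for $B$. The agent keeps the first $m$ nonconstant coefficients of $w_z(h)$ and updates them using (5). Since $z(0)=0$, these determine $\hat w$. Finally, $\kappa\ge1$ gives $m\le d\le\sqrt k\,e^{O(\kappa/\varepsilon)}$. ∎

### A.5 Proof of Theorem 4

We construct two actions on which all critics agree, although only one permits zero risk. Fix an integer $R\ge1$, to be chosen at the end.

#### A.5.1 Distributions with matching moments

Two distributions on a Boolean cube *match below $d$* if they give the same expectation to every polynomial of degree less than $d$. Let $t_r=\lceil\sqrt{r/6}\rceil$. We use the theorem of Nisan and Szegedy [19]: a polynomial that approximates OR on $\{0,1\}^r$ pointwise within $1/3$ has degree at least $\sqrt{r/6}$.

**Lemma 5.** *There are distributions $\alpha_r,\alpha_r'$ on $\{0,1\}^r$ that match below $t_r$, with $\alpha_r(0)=0$ and $\alpha_r'(0)=1/2$.*

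*Proof.* Otherwise, separate the two compact convex sets of moment vectors. This gives a polynomial $f$ of degree less than $t_r$ with $\frac12f(0)+\frac12f_{\min}>f_{\max}$, where the extrema are over nonzero inputs. Subtract $(f_{\min}+f_{\max})/2$ and scale so that $f(0)=1$. Then $|f|\le1/3$ elsewhere, so $1-f$ approximates OR. This contradicts [19]. ∎

Write $t=t_k$ and $d=t_kt_R\ge\sqrt{kR}/6$. A *pattern* consists of $Rt$ *corridors* of $k$ bits each, so it has $\ell=Rtk\le Rk^{3/2}$ bits. A corridor is *clear* if all its bits are zero. A pattern is *open* if some corridor is clear, and *blocked* otherwise. For an open pattern, let $\omega$ be $Rt$ divided by the number of clear corridors.

Call a distribution *good* if it is supported on open patterns and $\mathbb E\,\omega\le4R$. Let $\nu_0$ make each bit equal to $1$ independently with probability $1/(2k)$.

**Lemma 6.** *There are good distributions $\nu_1,\nu_+$ and a distribution $\nu_-$ with $\nu_-(\mathrm{blocked})=1/2$, such that each of the pairs $(\nu_0,\nu_1)$ and $(\nu_-,\nu_+)$ matches below $d$.*

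*Proof.* Let $\sigma=\frac12\delta_0+\frac12\bar\sigma$ be a distribution on one corridor. Define $\mathrm{Odd}_g(\sigma)$ on $g$ corridors as follows. Choose a uniformly random subset $I$ of odd size, make those corridors clear, and draw the others independently from $\bar\sigma$. Any $g-1$ corridors are independent with law $\sigma$. At least one corridor is clear, and
$$\mathbb E\frac g{|I|}\le\mathbb E\frac{2g}{|I|+1}=\frac{2g}{g+1}\,2^{1-g}\sum_{j\text{ odd}}\binom{g+1}{j+1}\le4.\tag{13}$$

Under $\nu_0$, a corridor is clear with probability $(1-\frac1{2k})^k\ge\frac12$, so its law $\sigma$ has the required form. Take $\nu_1=\mathrm{Odd}_{Rt}(\sigma)$. It is good by (13), and it matches $\nu_0$ below $Rt\ge d$.

On $t$ corridors, let $\gamma_0=\alpha_k^{\otimes t}$ and $\gamma_1=\mathrm{Odd}_t(\alpha_k')$. These match below $t$, because a monomial of smaller degree involves at most $t-1$ corridors and has degree less than $t$ in each.

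Divide the $Rt$ corridors into $R$ groups of size $t$. Given $u\in\{0,1\}^R$, draw group $i$ independently from $\gamma_{u_i}$. Define $\nu_+$ by taking $u\sim\alpha_R$, and $\nu_-$ by taking $u\sim\alpha_R'$. The pattern is blocked exactly when $u=0$, and (13) shows that $\nu_+$ is good.

A monomial of degree less than $tt_R$ has degree at least $t$ in fewer than $t_R$ groups. Its expectation given $u$ therefore depends on fewer than $t_R$ coordinates of $u$. Hence $\nu_+$ and $\nu_-$ match below $d$. ∎

#### A.5.2 From polynomials to arbitrary critics

Assume $n\ge64k^{10}R^4$ and put $b=\lfloor n/(2k\ell)\rfloor$. Then
$$2k\ell/b\le8k^2\ell^2/n\le n^{-1/2}\le1/2.\tag{14}$$
Use the triples in $[\ell]\times[b]\times[2k]$ as symbols.

Let $X$ be the set of functions $x:[\ell]\times[b]\to[2k]$. Each defines the task $B_x=\{(i,j,x(i,j)):i\in[\ell],\,j\in[b]\}$. Let $Y=([b]\times[2k])^\ell$ be the set of *layouts*. The layout $y=(j_i,e_i)_{i\le\ell}$ places symbol $(i,j_i,e_i)$ at position $i$.

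The pattern $\zeta(x,y)$ marks the forbidden positions: $\zeta_i(x,y)=\mathbf 1[x(i,j_i)=e_i]$. If either argument is fixed and the other is uniform, this pattern has law $\nu_0$. For fixed $x$, we apply the terms *good* and *blocked* to layouts through their patterns.

**Lemma 7.** *Let $f_1,\dots,f_N:Y\to\mathbb R$, with $48(N+1)<n^{d/4}$. There are $x\in X$ and distributions $\mu_+,\mu_-$ on $Y$ such that $\mu_+$ is good, $\mu_-(\mathrm{blocked})\ge1/8$, and $\mathbb E_{\mu_+}f_i=\mathbb E_{\mu_-}f_i$ for all $i$.*

*Proof.* Give $X$ and $Y$ their uniform probability measures. We view a function on $X\times Y$ as the kernel of an operator between the two $L^2$ spaces, and write $\|\cdot\|$ for the operator norm. For a pattern distribution $\nu$, define
$$\nu[P]=\mathbb E_{x,y}\Big[\frac{\nu(\zeta(x,y))}{\nu_0(\zeta(x,y))}P(x,y)\Big].$$
This is an expectation under a distribution on $X\times Y$ with uniform marginals. Under that distribution, the pattern has law $\nu$ conditionally on each $x$.

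*Step 1: a spectral bound.* Suppose $\nu$ and $\nu'$ match below $d$. Let $\chi$ be a single bit, centered and scaled to variance $1$ under $\nu_0$, so that $\chi^2\le2k$. Expand
$$g=(\nu-\nu')/\nu_0=\sum_{S\subseteq[\ell]}\hat g_S\chi_S,\qquad\chi_S(\zeta)=\prod_{i\in S}\chi(\zeta_i).$$
Here $\hat g_S=\mathbb E_\nu\chi_S-\mathbb E_{\nu'}\chi_S$. It vanishes for $|S|<d$, and always satisfies $\hat g_S^2\le4(2k)^{|S|}$.

Let $K(x,y)=g(\zeta(x,y))$. Independence across positions gives
$$\mathbb E_x[K(x,y)K(x,y')]=\sum_S\hat g_S^2\prod_{i\in S}\mathbb E_x[\chi(\zeta_i(x,y))\chi(\zeta_i(x,y'))].$$
A factor vanishes unless $j_i=j_i'$, and has absolute value at most $1$ otherwise. The Schur test for $K^*K$ and (14) yield
$$\|K\|^2\le\sum_S\hat g_S^2b^{-|S|}\le4\sum_{r\ge d}(2k\ell/b)^r\le8n^{-d/2}.$$
The trace norm is at most the rank times the operator norm. Thus every $P$ satisfies
$$|\nu[P]-\nu'[P]|\le3n^{-d/4}\operatorname{rank}(P)\,\|P\|.\tag{15}$$

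*Step 2: separation.* Suppose the lemma fails, and fix $x$. The good distributions form a nonempty compact convex set. So do the distributions with blocked mass at least $1/8$. The images of these sets under $\mu\mapsto(\mathbb E_\mu f_i)_i$ are disjoint.

Some $F_x\in\operatorname{span}\{1,f_1,\dots,f_N\}$ therefore has negative expectation on the first set and positive expectation on the second. Scale it so that $\min_yF_x(y)=-1$. Placing mass $1/8$ on a blocked layout $y$ and mass $7/8$ on a minimizer shows that $F_x(y)>7$.

The matrix $P(x,y)=1+F_x(y)$ has rank at most $N+1$ and satisfies
$$P\ge0,\qquad P\ge8\text{ on blocked pairs},\qquad\nu_1[P]<1,\qquad\nu_+[P]<1.$$

*Step 3: rescaling.* The blocked entries may be arbitrarily large, so we rescale before using (15). Choose $a\in(0,1]^X$ and $a'\in(0,1]^Y$ to maximize
$$16\big(\mathbb E_x\ln a_x+\mathbb E_y\ln a_y'\big)-\mathbb E_{x,y}[a_xa_y'P(x,y)].$$
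A maximizer exists because the objective tends to $-\infty$ when any coordinate tends to zero. Put $\widetilde P(x,y)=a_xa_y'P(x,y)$.

By the first-order conditions, every row and column of $\widetilde P$ has average at most $16$, with equality if its scaling factor is less than $1$. The Schur test gives $\|\widetilde P\|\le16$, and scaling preserves rank. Hence the right side of (15) is less than $1$ for $\widetilde P$. Since $\widetilde P\le P$,
$$\nu_0[\widetilde P]<\nu_1[\widetilde P]+1<2,\qquad\nu_-[\widetilde P]<\nu_+[\widetilde P]+1<2.\tag{16}$$

The first inequality says that $\widetilde P$ has overall average less than $2$. Therefore fewer than $1/8$ of the rows and fewer than $1/8$ of the columns were scaled down. The distribution defining $\nu_-[\cdot]$ has uniform marginals. It thus gives probability at least $\frac12-\frac18-\frac18=\frac14$ to blocked pairs whose row and column are both unscaled. On these pairs $\widetilde P\ge8$, so $\nu_-[\widetilde P]\ge2$. This contradicts (16). ∎

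#### A.5.3 The environment

Let $\theta=32\varepsilon$. There is an unlabeled start state for each ordered pair $(\mu_1,\mu_2)$ of distributions on $Y$. It has two actions. With probability $\theta$, action $i$ leads to an unlabeled state $y\sim\mu_i$. Otherwise it leads to an unlabeled terminal state $\bot$.

At $y$, the agent selects one of the $Rt$ corridors. It passes through that corridor's $k$ positions, emits their symbols, and stops. The base policy is uniform. This MDP does not depend on the library.

At a start state, a critic has the value $(1-\theta)f(\bot)+\theta\,\mathbb E_{\mu_i}f$ for action $i$. Suppose that $48(N+1)<n^{d/4}$, and apply Lemma 7 to the functions $f$ underlying the library. Given $B_x$, the rule receives identical input at $(\mu_+,\mu_-)$ and $(\mu_-,\mu_+)$. At one of these states it selects $\mu_-$ with probability at least $1/2$. Its risk there is at least $\theta/16=2\varepsilon$.

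Now consider the policy that selects $\mu_+$ and then a uniformly random clear corridor. Its risk is zero. Its density is $2$ on its executions ending in $\bot$ and $2\omega$ on its other executions. By goodness and Jensen's inequality,
$$\mathrm{Cov}\le2+8\theta R,\qquad\mathrm{KL}\le\ln2+\theta\ln(4R).$$
Whenever these bounds meet the budget of the problem in question, a solution must have
$$48(N+1)\ge n^{d/4}\ge n^{\sqrt{kR}/24}.$$

For Problem 1, take $R=\lfloor(C-2)/(256\varepsilon)\rfloor$. Then $\mathrm{Cov}\le C$ and $R\ge C/(1024\varepsilon)$.

For Problem 2, take $R=\lfloor\frac14e^{\kappa/(128\varepsilon)}\rfloor$. Then $\mathrm{KL}\le\ln2+\kappa/4\le\kappa$ and $R\ge\frac18e^{\kappa/(128\varepsilon)}$.

In both cases $R\ge1$, and the hypothesis on $n$ implies $n\ge64k^{10}R^4$. Substitution gives the stated bounds. ∎

### A.6 Proof of Theorem 5

The upper bound is Theorem 3 with $k=n$. For the lower bound we use the theorem of Klivans and Sherstov [22]: if a linear space of real functions on $\{0,1\}^n$ approximates every monotone disjunction pointwise within $1/3$, its dimension is $2^{\Omega(\sqrt n)}$. (The monotone version follows from the general one by using a separate variable for each literal.)

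Let each $y\subseteq[n]$ be a terminal state that emits $y$. As before, start states are pairs $(\mu_1,\mu_2)$ of distributions, action $i$ draws $y\sim\mu_i$, and the base policy is uniform.

Suppose $N+1$ is below the dimension bound. Then for some $B$, the function $\mathbf 1[y\cap B\ne\emptyset]$ has uniform distance greater than $1/3$ from $\operatorname{span}\{1,f_1,\dots,f_N\}$. By duality, some signed measure of $\ell_1$ norm $2$ annihilates this span and gives the function an integral greater than $2/3$. Since it annihilates constants, it equals $\mu_--\mu_+$ for two probability distributions.

The rule cannot distinguish $(\mu_+,\mu_-)$ from $(\mu_-,\mu_+)$. At one of these states, its risk exceeds that of selecting $\mu_+$ by more than $1/3\ge\varepsilon$. Selecting $\mu_+$ has divergence $\ln2\le\kappa$, so the rule does not solve Problem 2. ∎
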